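# Chance Constrained Affine Feedback Control Based on Mean and Covariance With a Constant Factor Guarantee on Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment based chance constrained control is commonly made convex by using open-loop inputs, or by fixing in advance the risk assigned to each constraint. We remove both restrictions. We consider a linear system with an additive disturbance of known mean and covariance, one joint polytopic chance constraint on states and inputs, and a causal affine controller whose nominal input and gains are both free. We give a semidefinite program of polynomial size whose feasible points yield controllers with a certified worst-case risk. If the least risk of a causal affine controller is $\rho^\star<1$, then the least certified risk is at most $7.5\,\rho^\star/(1-\rho^\star)$. The constant does not depend on the horizon, the dimension, the number of constraints, or the correlation of the disturbance in time. A corresponding guarantee holds for convex costs of the mean trajectory and mean input. We also show that approximating $\rho^\star$ within some constant factor greater than one is NP-hard. The main tool is a dimension-free positive-real factorization of triangular matrices. It also shows that, under arbitrary nonlinear causal feedback, the set of initial states with small risk is convex up to a constant factor in risk.

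## I. Introduction

A controller for a spacecraft or an autonomous vehicle must keep an entire trajectory inside its constraints with high probability, often without a trustworthy model of the disturbance. A practical compromise is to retain only the mean and covariance of the disturbance, and to demand safety for every distribution with these moments.

Priore and Oishi [1] develop this approach with sample moments. They separate the joint constraint with Boole's inequality, bound each term by a Cantelli-type inequality, and optimize the risk allocation [2]. Their target set reformulation is convex because the controller is open loop, so every standard deviation is a constant. With feedback, the standard deviations depend on the gains and multiply the allocation variables. Existing feedback designs fix the allocation [3], alternate between allocation and control [4], [5], or seek a local optimum of a difference of convex program [6].

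Boole's inequality can be avoided when a controller is only being evaluated, since its exact worst-case risk is the value of a semidefinite program (SDP) [7]. For design, the exact formulation of Zymler, Kuhn, and Rustem [8] is bilinear, and becomes convex once its scaling parameters are fixed (see also [9]). Exact convex formulations are available for other ambiguity sets [10], [11], and hardness results for related joint constraints appear in [10], [12].

For the feedback problem, the global guarantees that we know of deteriorate with the problem size. Uniform allocation can lose a factor in risk equal to the number of constraints. Robust control over the usual Chebyshev ellipsoid can lose a factor of about the dimension of the disturbance sequence.

The main contribution of this paper is *an SDP for the joint design of nominal inputs and feedback gains whose loss in risk is an absolute constant*, together with a proof that some constant loss is unavoidable in polynomial time unless P = NP. We optimize over a disturbance ellipsoid along with the controller, using the change of variables from robust control with adjustable uncertainty sets [13]. Causality makes the shape matrix triangular, and the Chebyshev risk is not convex in that matrix. We show that the matrix can always be shrunk causally to one with positive definite symmetric part, for which a convex risk bound is accurate to a factor of 7.5.

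The guarantee is relative to affine controllers, with input limits counted in the joint chance constraint. The objective may depend on the mean trajectory and mean input, but not on their variances. For collision avoidance, the choice of separating directions remains nonconvex.

Section II formulates the problem. Section III states the factorization theorem and derives the reformulation. Section IV gives a comparison, a consequence for nonlinear feedback, and the hardness result. Section V concludes, and the Appendix proves the factorization theorem.

## II. Preliminaries and Problem Setup

### A. Mathematical Preliminaries

Let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^d$, and let $\mathcal L$ be the set of real lower triangular $d\times d$ matrices. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. For real $M$, let $M_s=(M+M^\top)/2$. For complex $M$, let $\operatorname{Im}M=(M-M^*)/(2\mathrm i)$.

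Singular values $\sigma_j(M)$ are in decreasing order. Horn's inequality [14, Thm. 3.3.14] states that for every $q>0$,

$$\sum_j\sigma_j(MM')^q\le\sum_j\sigma_j(M)^q\,\sigma_j(M')^q. \tag{1}$$

### B. Problem Formulation

Consider

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad k=0,\dots,N-1, \tag{2}$$

with known $x(0)\in\mathbb R^n$. The state may stack several vehicles under a common controller. Let $U$ and $W$ be the concatenated input and disturbance.

**Assumption 1.** $W$ has mean $\mu$ and covariance $\Sigma$ of rank $d\ge1$. Its distribution is otherwise arbitrary, and need not be independent across time or vehicles.

**Assumption 2.** The constraints require $(x(1),\dots,x(N),U)$ to lie in a closed convex set.

**Assumption 3.** The cost is a convex function of the mean trajectory and mean input.

Assumption 2 covers target sets, input limits, and bounds on the fuel actually used. Clipping the input to its limits changes nothing on the event that all constraints hold, so our risk certificates remain valid after clipping.

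Apply Gram–Schmidt orthonormalization, with the covariance as inner product, to the components of $W-\mu$ in time order, and discard zero residuals. This gives an innovation vector $z\in\mathbb R^d$ with $W=\mu+\Lambda z$. The admissible laws of $z$ form the set $\mathcal P$ of all laws with mean $0$ and covariance $I$.

Let $\tau_1\le\dots\le\tau_d$ be the times at which the innovations arise. The disturbances $w(0),\dots,w(k-1)$ and the innovations with $\tau_i<k$ are affine functions of each other. They can be recovered from the states and inputs available at time $k$.

**Definition 1 (Causal controller).** A Borel map $U=\pi(z)$ is causal if each $u(k)$ depends only on the $z_i$ with $\tau_i<k$. A causal affine controller [15] has the form $U=\bar U+Kz$, where $K$ belongs to the corresponding linear space $\mathcal K$ of gains.

If $\pi$ is causal and $T\in\mathcal L$, then $z\mapsto\pi(Tz)$ is causal. In particular,

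$$K\in\mathcal K,\ T\in\mathcal L\quad\Longrightarrow\quad KT\in\mathcal K. \tag{3}$$

After eliminating the states, the constraints read $(z,U)\in\mathcal S$ for a closed convex set $\mathcal S$. The cost of an affine controller is a convex function $J(\bar U)$.

**Definition 2 (Risk).** The risk of a controller is

$$\rho(\pi)=\sup_{\mathbb P\in\mathcal P}\mathbb P\big((z,\pi(z))\notin\mathcal S\big).$$

We write $\rho^\star$ for its infimum over causal affine controllers.

**Problem 1.** Under Assumptions 1–3, minimize $J(\bar U)$ over causal affine controllers with risk at most $\alpha\in(0,1)$. Alternatively, minimize the risk itself.

## III. Methods

We first replace the chance constraint by robust feasibility on an ellipsoid of free shape. We then replace the risk of that ellipsoid by a convex function.

### A. Establishing a Convex Risk Bound

**Lemma 1.** Let $\mathcal A\subseteq\mathbb R^d$ be Borel, and let $\rho=\sup_{\mathbb P\in\mathcal P}\mathbb P(z\notin\mathcal A)$.

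(a) If $L$ is invertible and $L\mathbb B\subseteq\mathcal A$, then $\rho\le\|L^{-1}\|_F^2$.

(b) If $\rho<a<1$, there is an invertible $L\in\mathcal L$ with $L\mathbb B\subseteq\mathcal A$ and $\|L^{-1}\|_F^2<a/(1-a)$.

*Proof.* Part (a) is Markov's inequality for $\|L^{-1}z\|^2$.

For (b), we use moment duality [16]. For a positive definite covariance, it states that $\rho$ is the infimum of $\mathbb E q$ over quadratics with $q\ge0$ everywhere and $q\ge1$ outside $\mathcal A$. Choose one with $\mathbb Eq<a$. After adding a small multiple of $\|z\|^2$, we can write $q(z)=q_0+\|\Gamma(z-c)\|^2$ with $q_0\ge0$ and $\Gamma$ invertible.

Put $\beta=\sqrt{q(0)}$. Then $\beta^2+\|\Gamma\|_F^2=\mathbb Eq<a$, and $\sqrt{q(z)}\le\beta+\|\Gamma z\|$. Hence $\mathcal A$ contains the ellipsoid $\{\|\Gamma z\|<1-\beta\}$, and

$$\frac{\|\Gamma\|_F^2}{(1-\beta)^2}<\frac{a-\beta^2}{(1-\beta)^2}\le\frac a{1-a}.$$

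The last inequality is equivalent to $(a-\beta)^2\ge0$. A slightly smaller closed ellipsoid has the form $L\mathbb B$, with $L\in\mathcal L$ given by Cholesky factorization. ∎

The function $\|L^{-1}\|_F^2$ is not convex on triangular matrices with positive diagonal. For $L=\left[\begin{smallmatrix}1&0\\ b&c\end{smallmatrix}\right]$ it equals $1+(1+b^2)/c^2$, whose Hessian is indefinite when $b^2>3$. For $X\in\mathcal L$, we instead use

$$\Psi(X)=\frac12\operatorname{tr}\big(X_s^{-2}\big)+\sum_{i=1}^dX_{ii}^{-2}\quad\text{if }X_s\succ0, \tag{4}$$

and $\Psi(X)=+\infty$ otherwise. Throughout, $\kappa=15/2$. The following theorem is the basis of the method, and is proved in the Appendix.

**Theorem 1.** In every dimension $d$:

(a) $\Psi$ is convex on $\mathcal L$. If $\Psi(X)<\infty$, then $X$ is invertible and $\|X^{-1}\|_F^2\le\Psi(X)$.

(b) For every invertible $L\in\mathcal L$ there is $C\in\mathcal L$ with $\|C\|\le1$ and

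$$\Psi(LC)\le\kappa\,\|L^{-1}\|_F^2. \tag{5}$$

Since $C$ is a contraction, $LC\,\mathbb B\subseteq L\mathbb B$, which preserves safety. Since $C$ is triangular, it preserves causality. Without the triangularity requirement, polar decomposition would make $LC$ symmetric positive definite.

### B. Polytopic Target Set and Input Constraints

Following [13], substitute $z=X\xi$ and $Y=KX$. The controller satisfies the constraints on $X\mathbb B$ exactly when

$$(X\xi,\ \bar U+Y\xi)\in\mathcal S\qquad\text{for all }\xi\in\mathbb B. \tag{6}$$

This condition is jointly convex in $(\bar U,X,Y)$. If $\mathcal S$ is given by half-spaces $g_j^\top z+c_j^\top U\le h_j$ for $j=1,\dots,N_c$, it becomes

$$c_j^\top\bar U+\|X^\top g_j+Y^\top c_j\|\le h_j,\qquad j=1,\dots,N_c. \tag{7}$$

A convex quadratic constraint, such as a fuel budget, contributes one linear matrix inequality by the S-lemma [17].

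By Schur complements, $\Psi(X)\le\alpha$ holds exactly when there are a symmetric matrix $T$ and a vector $t$ with

$$\begin{bmatrix}T&I\\ I&X_s\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}t_i&1\\1&X_{ii}\end{bmatrix}\succeq0\ \ \forall i,\qquad
\tfrac12\|T\|_F^2+\|t\|^2\le\alpha. \tag{8}$$

### C. Semidefinite Programming

**Reformulation 1.** Minimize $J(\bar U)$ over $\bar U$, $X\in\mathcal L$, and $Y\in\mathcal K$, subject to (6) and $\Psi(X)\le\alpha$. Apply the controller

$$U=\bar U+YX^{-1}z. \tag{9}$$

For risk minimization, minimize $\Psi(X)$ subject to (6), and denote the infimum by $\psi^\star$.

Both problems are convex. For polytopic constraints, (7) and (8) describe them by linear matrix inequalities of polynomial size, with no risk allocation variables.

**Theorem 2.** Under Assumptions 1–3:

(a) At every feasible point of Reformulation 1, the controller (9) is causal and has risk at most $\Psi(X)\le\alpha$.

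(b) The optimal cost of Reformulation 1 is no greater than the cost of any causal affine controller with risk below $\alpha/(\kappa+\alpha)$.

(c) If $\rho^\star<1$, then

$$\rho^\star\le\psi^\star\le\frac{\kappa\,\rho^\star}{1-\rho^\star}. \tag{10}$$

In particular, $\psi^\star\le8\rho^\star$ whenever $\rho^\star\le1/16$.

*Proof.* If (6) holds and $\Psi(X)<\infty$, then $YX^{-1}\in\mathcal K$ by (3), and (9) satisfies the constraints on $X\mathbb B$. Lemma 1(a) and Theorem 1(a) bound its risk by $\Psi(X)$. This proves (a) and the left inequality in (10).

Now let $(\bar U,K)$ have risk below $a<1$. Apply Lemma 1(b) to $\{z:(z,\bar U+Kz)\in\mathcal S\}$ to obtain $L$, and then Theorem 1(b) to obtain $C$. Set $X=LC$ and $Y=KX\in\mathcal K$. Since $X\mathbb B\subseteq L\mathbb B$, condition (6) holds with the same $\bar U$. Moreover, $\Psi(X)<\kappa a/(1-a)$.

Taking $a=\alpha/(\kappa+\alpha)$ proves (b). Letting $a\downarrow\rho^\star$ proves (c). ∎

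When $\psi^\star$ is finite, (10) also gives a global lower bound: no causal affine controller has risk below $\psi^\star/(\kappa+\psi^\star)$.

### D. 2-Norm Based Collision Avoidance Constraints

Suppose that the joint event also includes constraints $\|y_l(z,U)\|\ge r>0$, where each relative position $y_l$ is affine. For any unit vectors $e_l$, the half-spaces $e_l^\top y_l\ge r$ imply these constraints. Adding them to $\mathcal S$ therefore gives safe controllers. For a suitable choice of directions, it causes no further loss.

**Lemma 2.** Suppose a causal affine controller $(\bar U,K)$ has risk below $\alpha/(\kappa+\alpha)$ for the joint event that includes the 2-norm constraints. Then there are unit vectors $e_l$ for which Reformulation 1, with the added half-spaces, has a feasible point with the same $\bar U$.

*Proof.* Lemma 1(b) does not require convexity. It gives $L$ with $\|L^{-1}\|_F^2<\alpha/\kappa$ such that all constraints hold on $L\mathbb B$. The image of $L\mathbb B$ under $z\mapsto y_l(z,\bar U+Kz)$ is compact and convex, and its point $y_l^\circ$ nearest the origin has norm at least $r$. With $e_l=y_l^\circ/\|y_l^\circ\|$, the whole image satisfies $e_l^\top y\ge r$. The rest follows as in Theorem 2. ∎

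### E. Sample Statistics

The sample based inequality of [1] averages over both the data and the future disturbance. For a controller computed from one data set, a standard uniform convergence bound gives a confidence statement instead.

**Lemma 3.** Draw $N_s$ independent samples of $W$ from any distribution, which need not have moments. Let $\delta\in(0,1)$ and

$$D=\frac{(Nn+1)(Nn+2)}2,\qquad \epsilon_s=2\sqrt{\frac{D\ln(2N_s+1)+\ln(4/\delta)}{N_s}}.$$

Suppose $\hat\alpha=\alpha-\epsilon_s\sqrt\alpha>0$. Form Reformulation 1 at level $\hat\alpha$, using the sample mean and the sample covariance with divisor $N_s$. With probability at least $1-\delta$, if that covariance is nonsingular, every feasible point gives a controller whose true violation probability is at most $\alpha$.

*Proof.* Positivity sets of quadratics in $W$ form a class of VC dimension at most $D$. Vapnik's relative deviation inequality [18], with Sauer's bound, states that with probability at least $1-\delta$ every such set $\mathcal E$ satisfies

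$$\mathbb P(\mathcal E)-\epsilon_s\sqrt{\mathbb P(\mathcal E)}\le\hat{\mathbb P}(\mathcal E),$$

where $\hat{\mathbb P}$ is the empirical law. All violations lie in $\mathcal E=\{\|X^{-1}z\|^2>1\}$. Under $\hat{\mathbb P}$, the vector $z$ has mean $0$ and covariance $I$, so $\hat{\mathbb P}(\mathcal E)\le\hat\alpha$. Since $s-\epsilon_s\sqrt s$ is strictly increasing for $s\ge\alpha$, we obtain $\mathbb P(\mathcal E)\le\alpha$. ∎

## IV. Results

The results in this section are analytical.

### A. Comparison With Boole's Inequality and the Chebyshev Ellipsoid

Consider $N_c$ constraints $g_j^\top z\le r$, where the $g_j$ are unit vectors in the plane of the first two innovations. They describe, for example, a polygonal cross section of a line-of-sight cone.

Boole's and Cantelli's inequalities require total risk $N_c/(1+r^2)$, even with the best allocation. The largest admissible ball centered at the origin certifies risk $d/r^2$. Taking $X=\operatorname{diag}(r,r,R,\dots,R)$ and letting $R\to\infty$ gives $\psi^\star\le3/r^2$. Both classical bounds can therefore be worse by an unbounded factor. With few constraints, they can also be better than (4).

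### B. Reach Sets Under Arbitrary Feedback

Vinod and Oishi [19] prove that stochastic reach sets of linear systems with convex constraints are convex for independent log-concave disturbances. This allows a polytope of initial states to be certified from its vertices. Theorem 1 gives an approximate counterpart that needs only two moments.

Let $\varrho(x_0)$ be the infimum of the risk from initial state $x_0$ over *all* causal controllers, including nonlinear ones.

**Theorem 3.** Under Assumptions 1–2, let $\bar x=\sum_l\theta_lx_l$ be any finite convex combination of initial states with $\varrho(x_l)<1$. Then

$$\varrho(\bar x)\le\kappa\sum_l\theta_l\frac{\varrho(x_l)}{1-\varrho(x_l)}.$$

In particular, for $a\le1/16$, the convex hull of $\{\varrho\le a\}$ lies in $\{\varrho\le8a\}$.

*Proof.* Choose $a_l\in(\varrho(x_l),1)$ and causal controllers $\pi_l$ with risk below $a_l$. By Lemma 1(b) and Theorem 1(b), there are $X_l\in\mathcal L$ such that $\pi_l$ satisfies the constraints from $x_l$ on $X_l\mathbb B$, and $\Psi(X_l)<\kappa a_l/(1-a_l)$.

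Set $X=\sum_l\theta_lX_l$. By convexity, $\Psi(X)\le\sum_l\theta_l\Psi(X_l)$, so $X$ is invertible. The controller

$$\pi(z)=\sum_l\theta_l\,\pi_l(X_lX^{-1}z)$$

is causal, because $X_lX^{-1}\in\mathcal L$. For $z\in X\mathbb B$, the points $z_l=X_lX^{-1}z$ lie in $X_l\mathbb B$ and satisfy $\sum_l\theta_lz_l=z$. By linearity of (2), the trajectory and input from $\bar x$ are a convex combination of admissible ones. Thus $\varrho(\bar x)\le\Psi(X)$. Let $a_l\downarrow\varrho(x_l)$. ∎

### C. A Constant Loss Is Unavoidable

**Theorem 4.** There are absolute constants $0<\alpha_1<\alpha_2<1$ such that it is NP-hard to distinguish $\rho^\star\le\alpha_1$ from $\rho^\star\ge\alpha_2$. This holds with $N=2$, $A=B=I$, $\mu=0$, covariance a multiple of $I$, and polytopic joint constraints on states and inputs.

*Proof.* Consider 3-CNF formulas with $\nu$ variables, each appearing in exactly five of the $5\nu/3$ clauses. There is $\epsilon_0>0$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses [20]. Fix a rational $\epsilon\in(0,1/2]$ small enough that

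$$a_1:=4-2\epsilon^2+14\epsilon^4\ <\ a_2:=4-2\epsilon^2+\tfrac8{27}\epsilon_0\epsilon^2.$$

Then fix a rational $\theta>0$ small enough that $\alpha_1:=\theta a_1<\alpha_2:=\theta a_2/(1+\theta a_2)$.

Use one scalar integrator for each of the $2\nu$ literals $\ell$. Let $x(0)=0$ and $\Sigma=\omega^2I$, where $\omega^2=\theta/\nu$. The inputs $\eta_\ell=u_\ell(0)$ are deterministic. Impose

$$\eta_\ell\ge0,\qquad\eta_\ell+\eta_{\neg\ell}=\epsilon,\qquad\sum_{\ell\in\mathcal C}\eta_\ell\ge\epsilon\ \text{ for each clause }\mathcal C, \tag{11}$$

$$|x_\ell(2)-\eta_\ell|\le1,\qquad|u_\ell(1)|\le\eta_\ell. \tag{12}$$

Here $x_\ell(2)-\eta_\ell=w_\ell(0)+w_\ell(1)+u_\ell(1)$.

*Satisfiable formulas.* Take $\eta_\ell=\epsilon$ for true literals and $\eta_\ell=0$ for false ones. Let $u_\ell(1)=-2\eta_\ell^2w_\ell(0)$. Dropping the index, put

$$w=(w(0),w(1)),\qquad f=(1-2\eta^2,\,1),\qquad g=\eta\,(1+2\eta^2,\,-1).$$

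Then $x(2)-\eta=f^\top w$ and $u(1)=-\eta(\eta f+g)^\top w$. By Cauchy–Schwarz, (12) holds whenever

$$(f^\top w)^2+\frac{(g^\top w)^2}{1-\eta^2}\le1.$$

For $\eta\le1/2$, the left side has expectation at most $\omega^2(2-2\eta^2+14\eta^4)$. Markov's inequality and summation over the literals give $\rho^\star\le\alpha_1$.

*Formulas far from satisfiable.* Consider any causal affine controller with risk below $a<1$. It satisfies (11). Let $L$ be given by Lemma 1(b), with $z=W/\omega$.

Let $G_\ell$ be the $2\times2$ principal block of $L^{-\top}L^{-1}$ belonging to literal $\ell$. Let $\gamma_\pm$ be the values of its quadratic form at $(1,\pm1)/\sqrt2$, so that $\gamma_++\gamma_-=\operatorname{tr}G_\ell$. Let $-k$ be the coefficient of $w_\ell(0)$ in $u_\ell(1)$.

Since $L\mathbb B$ is symmetric, the linear parts of the expressions in (12) obey the same bounds on $L\mathbb B$. Setting all other disturbances to zero gives

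$$\omega|2-k|/\sqrt2\le\sqrt{\gamma_+},\qquad\omega|k|/\sqrt2\le\eta_\ell\sqrt{\gamma_-}.$$

Adding these inequalities and applying Cauchy–Schwarz yields

$$\operatorname{tr}G_\ell\ge\frac{2\omega^2}{1+\eta_\ell^2}\ge\omega^2(2-2\eta_\ell^2).$$

Each variable therefore contributes at least $\omega^2(4-2\epsilon^2+4\eta_\ell\eta_{\neg\ell})$ to $\|L^{-1}\|_F^2$.

For each variable, declare true a literal with $\eta_\ell\ge\epsilon/2$. By (11), every violated clause contains a literal with $\eta_\ell\in[\epsilon/3,\epsilon/2]$, and hence with $\eta_\ell\eta_{\neg\ell}\ge2\epsilon^2/9$. At least $5\epsilon_0\nu/3$ clauses are violated, so at least $\epsilon_0\nu/3$ variables have this property. Consequently,

$$\frac a{1-a}>\|L^{-1}\|_F^2\ge\theta a_2.$$

Thus $a>\alpha_2$, which proves $\rho^\star\ge\alpha_2$. ∎

## V. Conclusions and Future Work

For linear systems with mean and covariance information and a joint polytopic chance constraint, one SDP designs the nominal input and the affine gains together. When the least risk of an affine controller is at most $1/16$, the least certified risk is within a factor of 8 of it, whatever the size of the problem. The factor cannot be brought arbitrarily close to one in polynomial time unless P = NP.

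We do not claim that 7.5 is the best constant, and the hardness constant is close to one. Narrowing this gap, treating costs that depend on variances, and testing the method numerically remain for future work.

## Appendix

### A. A Trace Inequality

Theorem 1(b) is dual to an inequality that limits how far a perturbation can move the spectrum of a semidefinite matrix. We prove it with perturbation determinants, a classical technique [21]. It is essential that the exponent exceeds $1/2$, as in the theorem that positive $H^{1/2}$ functions are constant [22].

Let $p=2/3$ and $c_0=\sin(\pi p)/\pi=\sqrt3/(2\pi)$. Powers use arguments in $(-\pi,\pi]$. For $\lambda\notin(-\infty,0]$, we have the standard formulas

$$\lambda^p=pc_0\int_0^\infty\log(1+\lambda/x)\,x^{p-1}dx,\qquad
\lambda^{-1/3}=c_0\int_0^\infty\frac{x^{-1/3}}{x+\lambda}\,dx. \tag{13}$$

The real part of the first formula extends to all $\lambda$ by dominated convergence. Thus, for any complex matrix $M$ with eigenvalues $\lambda_j$,

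$$\phi(M):=\sum_j\operatorname{Re}\lambda_j^p=pc_0\int_0^\infty\log|\det(I+M/x)|\,x^{p-1}dx. \tag{14}$$

The function $\phi$ is continuous. If $Z\succeq0$, then $\phi(-Z)=-\frac12\operatorname{tr}Z^p$.

**Lemma 4.** If $S,H,V$ are Hermitian and $-V\preceq H\preceq V$, then $|\det(S+\mathrm iH)|\le|\det(S+\mathrm iV)|$.

*Proof.* By continuity and congruence, assume $V=I$ and $H$ is diagonal. Put $H_\pm=(I\pm H)/2$ and $O=(S+\mathrm iI)^{-1}(S-\mathrm iI)$. Then $O$ is unitary, and

$$S+\mathrm iH=(S+\mathrm iI)(H_++OH_-).$$

Each column of the last factor is a convex combination of unit vectors. Hadamard's inequality bounds the modulus of its determinant by one. ∎

**Lemma 5.** If $Z,P\succeq0$, then $\phi(-Z+e^{\mathrm i\pi/4}P)-\phi(-Z)\le0.97\operatorname{tr}P^p$.

*Proof.* By continuity, assume $Z\succ0$. Let $n(x,s)$ be the number of eigenvalues of $sP-Z$ above $x$. By Sylvester's law of inertia, this is the number of eigenvalues of $(xI+Z)^{-1/2}P(xI+Z)^{-1/2}$ above $1/s$. Hence, for $t,x>0$,

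$$\log\frac{\det(xI+Z+tP)}{\det(xI+Z)}=\int_0^\infty n(x,s)\,\frac{t\,ds}{s(s+t)}.$$

Integrating in $x$ with (13) and Tonelli's theorem gives

$$\operatorname{tr}(Z+tP)^p-\operatorname{tr}Z^p=c_0\int_0^\infty m(s)\,\frac{t\,s^{-1/3}}{s+t}\,ds, \tag{15}$$

where $m(s)=\operatorname{tr}(P-Z/s)_+^p$ and $(\cdot)_+$ denotes the positive part. Eigenvalue monotonicity gives $0\le m(s)\le\operatorname{tr}P^p$.

For $t\notin(-\infty,0]$, the numerical range of $Z+tP$ avoids $(-\infty,0]$. Both sides of (15) are analytic there, so (15) holds at $t=e^{-3\pi\mathrm i/4}$. For this $t$, the eigenvalues of $Z+tP$ have arguments in $(-3\pi/4,0]$, and $-(Z+tP)=-Z+e^{\mathrm i\pi/4}P$. Multiplying (15) by $e^{2\pi\mathrm i/3}$ and taking real parts gives

$$\phi(-Z+e^{\mathrm i\pi/4}P)-\phi(-Z)=c_0\int_0^\infty m(s)k(s)\,ds,$$

where

$$k(s)=s^{-1/3}\,\frac{s\cos(\pi/12)-1/2}{s^2-\sqrt2\,s+1}.$$

By (13), $c_0\int_0^\infty k=\operatorname{Re}(e^{2\pi\mathrm i/3}t^p)=\sqrt3/2$. The kernel is negative exactly when $s<s_0:=1/(2\cos(\pi/12))$, and $s_0<0.52$. For $s\ge0$,

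$$(1+2s)(s^2-\sqrt2s+1)=1+s\big[2s^2+(1-2\sqrt2)s+2-\sqrt2\big]\ge1,$$

because the bracket has negative discriminant. Therefore

$$\int_0^{s_0}|k|\le\frac12\int_0^{s_0}s^{-1/3}\Big(1-\frac s{s_0}\Big)(1+2s)\,ds=\frac9{20}s_0^{2/3}\Big(1+\frac{s_0}2\Big)<0.37.$$

It follows that $c_0\int_0^\infty\max(k,0)<\sqrt3/2+0.37c_0<0.97$. The bounds on $m$ complete the proof. ∎

**Lemma 6.** If $\operatorname{Im}M\succeq0$, $\|v\|=1$, and $r\ge0$, then $\phi(M+re^{3\pi\mathrm i/4}vv^*)-\phi(M)\le0.27\,r^p$.

*Proof.* By continuity, assume $\operatorname{Im}M\succ0$ and $r>0$. Put $M_t=M+te^{3\pi\mathrm i/4}vv^*$, so that $\operatorname{Im}M_t\succ0$ for $t\ge0$. We must bound the real part of

$$\zeta=\operatorname{tr}M_r^p-\operatorname{tr}M^p=p\,e^{3\pi\mathrm i/4}\int_0^rv^*M_t^{-1/3}v\,dt.$$

For real $x$, the number $v^*(xI+M_t)^{-1}v$ has negative imaginary part, and $v^*(xI-M_t)^{-1}v$ has positive imaginary part. By (13), the same holds for $v^*M_t^{-1/3}v$ and $v^*(-M_t)^{-1/3}v$, respectively. Since $(-M_t)^{-1/3}=e^{\mathrm i\pi/3}M_t^{-1/3}$, the argument of $v^*M_t^{-1/3}v$ lies in $(-\pi/3,0)$. Hence $\vartheta=\arg\zeta$ lies in $[5\pi/12,3\pi/4]$.

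The Hermitian part of $-\mathrm iM$ is positive definite, so $\|(xI-\mathrm iM)^{-1}\|\le1/x$ for $x>0$. By (14) and the rank one determinant formula,

$$\operatorname{Re}(e^{-\mathrm i\pi/3}\zeta)=\phi(-\mathrm iM_r)-\phi(-\mathrm iM)\le pc_0\int_0^\infty\log(1+r/x)\,x^{p-1}dx=r^p.$$

The left side is positive, given the range of $\vartheta$. Finally,

$$\frac{\operatorname{Re}\zeta}{\operatorname{Re}(e^{-\mathrm i\pi/3}\zeta)}=\frac12-\frac{\sqrt3}2\tan\Big(\vartheta-\frac\pi3\Big)\le2-\sqrt3<0.27.\qquad∎$$

**Lemma 7.** For real square matrices $Z\succeq0$ and $E$,

$$\phi(E-Z)+\tfrac12\operatorname{tr}Z^{2/3}\le(15/8)^{1/3}\sum_j\sigma_j(E)^{2/3}. \tag{16}$$

*Proof.* Take a singular value decomposition $E=\sum_j\sigma_ja_jb_j^\top$. Put $u_j=(a_j+b_j)/2$ and $v_j=(a_j-b_j)/2$, so that $\|u_j\|^2+\|v_j\|^2=1$. Then $E=P-Q+\mathrm iH$, where

$$P=\sum_j\sigma_ju_ju_j^\top,\qquad Q=\sum_j\sigma_jv_jv_j^\top,\qquad H=\mathrm i\sum_j\sigma_j(u_jv_j^\top-v_ju_j^\top).$$

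The matrix $H$ is Hermitian, and

$$P+Q\pm H=\sum_j\sigma_j(u_j\mp\mathrm iv_j)(u_j\mp\mathrm iv_j)^*\succeq0.$$

Apply Lemma 4 with $S=xI-Z+P-Q$ and $V=P+Q$, and integrate using (14). This gives

$$\phi(E-Z)\le\phi\big(-Z+\sqrt2e^{\mathrm i\pi/4}P+\sqrt2e^{3\pi\mathrm i/4}Q\big).$$

Starting from $-Z$, add the term in $P$ using Lemma 5. Concavity of $x^p$, applied to the Gram matrix of the vectors $\sqrt{\sigma_j}\,u_j$, gives $\operatorname{tr}P^p\le\sum_j\sigma_j^p\|u_j\|^{2p}$. Then add the rank one terms of $Q$ successively using Lemma 6. Each intermediate matrix has positive semidefinite imaginary part, as that lemma requires. We obtain

$$\phi(E-Z)+\tfrac12\operatorname{tr}Z^p\le2^{1/3}\sum_j\sigma_j^p\big(0.97\|u_j\|^{4/3}+0.27\|v_j\|^{4/3}\big).$$

By Hölder's inequality, each bracket is at most $(0.97^3+0.27^3)^{1/3}$. Since $2(0.97^3+0.27^3)<1.865<15/8$, (16) follows. ∎

### B. Proof of Theorem 1

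*Part (a).* The constraints (8) are jointly convex in $(X,T,t,\alpha)$, so the epigraph of $\Psi$ is convex.

If $X_s\succ0$, write $X=X_s^{1/2}(I+\Omega)X_s^{1/2}$ with $\Omega$ skew-symmetric. Then $X$ is invertible. The skew-symmetric part of $X^{-1}$ is

$$F=X_s^{-1/2}\,\Xi\,X_s^{-1/2},\qquad\Xi=-\Omega(I-\Omega^2)^{-1}.$$

Since $\Omega$ is normal with imaginary spectrum, $\|\Xi\|\le1/2$. By (1), $\|F\|_F^2\le\frac14\operatorname{tr}X_s^{-2}$. Because $X$ is triangular, $\operatorname{tr}(X^{-2})=\sum_iX_{ii}^{-2}$. Hence

$$\|X^{-1}\|_F^2=2\|F\|_F^2+\operatorname{tr}(X^{-2})\le\Psi(X).$$

*Part (b).* Put $\psi=\kappa\|L^{-1}\|_F^2$, and suppose that no $C$ satisfies the conclusion. Then the compact convex set

$$\{(X_s,\operatorname{diag}X):X=LC,\ C\in\mathcal L,\ \|C\|\le1\}$$

is disjoint from the closed convex set

$$\mathcal H=\Big\{(G,b):G\succ0,\ b\in(0,\infty)^d,\ \tfrac12\operatorname{tr}G^{-2}+\sum_ib_i^{-2}\le\psi\Big\}.$$

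Strict separation gives a real symmetric $Z$ and a diagonal $\Delta=\operatorname{diag}(\delta_i)$ such that

$$\max_{C\in\mathcal L,\ \|C\|\le1}\operatorname{tr}\big((Z+\Delta)LC\big)\ <\ \inf_{(G,b)\in\mathcal H}\Big(\operatorname{tr}(ZG)+\sum_i\delta_ib_i\Big). \tag{17}$$

The set $\mathcal H$ is preserved when $G$ or $b$ is increased. Therefore $Z\succeq0$ and $\delta_i\ge0$.

The left side of (17) is the norm of a linear functional on $\mathcal L$. By the Hahn–Banach theorem, this functional extends to all matrices with the same norm. Write the extension as $C\mapsto\operatorname{tr}(\Theta C)$. Then the left side equals $\|\Theta\|_*$, and $\Theta-(Z+\Delta)L$ is strictly lower triangular.

Put $E=\Theta L^{-1}$. The matrix $E-Z$ is lower triangular with diagonal entries $\delta_i$, so $\phi(E-Z)=\sum_i\delta_i^{2/3}$. Lemma 7, followed by (1) and Hölder's inequality, gives

$$\tfrac12\operatorname{tr}Z^{2/3}+\sum_i\delta_i^{2/3}\le(15/8)^{1/3}\big(\|\Theta\|_*\|L^{-1}\|_F\big)^{2/3}. \tag{18}$$

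To bound the right side of (17), we use a scalar fact. For $y_j\ge0$ and $\gamma_j>0$,

$$\inf\Big\{\sum_jy_j\beta_j:\ \beta_j>0,\ \sum_j\gamma_j\beta_j^{-2}\le\psi\Big\}\le\psi^{-1/2}\Big(\sum_j\gamma_j^{1/3}y_j^{2/3}\Big)^{3/2}.$$

This follows by taking $\beta_j$ proportional to $(\gamma_j/y_j)^{1/3}$, and passing to a limit if some $y_j=0$. Apply it with $G$ diagonal in an eigenbasis of $Z$, using weight $1/2$ for the eigenvalues of $G$ and weight $1$ for the $b_i$. By (18), the right side of (17) is at most

$$\begin{aligned}
\psi^{-1/2}\Big(2^{-1/3}\operatorname{tr}Z^{2/3}+\sum_i\delta_i^{2/3}\Big)^{3/2}
&\le2\psi^{-1/2}\Big(\tfrac12\operatorname{tr}Z^{2/3}+\sum_i\delta_i^{2/3}\Big)^{3/2}\\
&\le\psi^{-1/2}\sqrt{15/2}\;\|L^{-1}\|_F\,\|\Theta\|_*\\
&=\|\Theta\|_*.
\end{aligned}$$

This contradicts the strict inequality in (17). ∎
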